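# Active Target Defense With Capture Radii Beyond Straight-Line Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target–attacker–defender (TAD) game, a defender protects a slow target from an attacker. Existing solutions with capture radii are built from straight-line motions. This article determines the closest approach that the attacker can enforce when the defender is at least as fast as the attacker and has an interception radius $r>0$. Firstly, the value is obtained at every state of the planar game. For a surface target with an airborne attacker and defender, it is obtained at every state if these two have equal speeds, and below an explicit level if the defender is faster. The formula rests on one scalar differential equation, which converts the lead of the target into reach of the defender. Then, a necessary and sufficient condition on the speeds and radii is given for the straight-line barrier to be exact in the plane. At equal speeds, it is never exact. Finally, at equal speeds, the attacker is shown to win only against targets within a bounded range, wherever the defender starts. The largest range has order $d^{\kappa}$ for a large attacker–defender distance $d$, where $\kappa=(1+\sqrt{1-\gamma^2})/(1-\sqrt{1-\gamma^2})$ and $\gamma$ is the target–attacker speed ratio.

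## I. Introduction

An interceptor with a proximity fuze does not have to hit the incoming missile. It only has to come close. The natural model of such an engagement is a TAD game with capture radii: the attacker ($A$) must come within $R$ of the target ($T$) before the defender ($D$) comes within $r$ of $A$. The central question is which initial states lead to which outcome.

For point capture and Isaacs' simple motion [1], Garcia, Casbeer and Pachter solved the planar game at equal speeds of $A$ and $D$, and found straight optimal paths and no singular surfaces [2], [3]. They also treated a faster defender [4]. A non-zero interception radius was studied in [5], [6], and Shi et al. [7], [8] proposed a barrier with both radii. For a fixed convex target, the geometric straight-line solution is known to be correct [9], [10].

The closest work is that of Zhao, Ji and Zhao [11], where $T$ moves on a surface and $A$ and $D$ fly above it. They found the straight-line extremals, in which $T$ either flees from the interception point or crosses under it, and corrected the barrier of [7], [8]. Their barrier theorem applies while the state stays in a region where these solutions are regular, and they left the other states and possible singular surfaces open. They also proved that the winning region of $A$ is bounded when $D$ is nearly above or below $A$, and contrasted this with an unbounded region in the plane.

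This article answers their open question and shows that the straight-line picture has to be revised, even in the plane. The main contributions are as follows.

1. The value is determined without regularity assumptions on the state (Theorem 1). The result covers every state of the planar game with a defender at least as fast as the attacker, and every state of the equal-speed game of [11]. For a surface target and a faster defender, it covers all values below an explicit level $\bar\rho$.
2. In the plane, the straight-line barrier is exact if and only if an explicit inequality between the speeds and the radii holds (Theorem 2). At equal speeds, the inequality fails for all $r>0$ and $R\ge0$.
3. At equal speeds, the winning region of $A$ is bounded for all positions of $A$ and $D$, in the plane as well as in space, and its largest size obeys a sharp power law (Theorem 3). Thus a defender that trails the attacker by any distance still saves a target with enough lead.

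Curved singular arcs are known in other pursuit games, notably the two-evader game of Breakwell and Hagedorn [12] and the focal surfaces of [13]. The evasion and crossing payoffs used below are those of [11] and its planar predecessors. Lemma 6 is the extremal aiming method of [14], [15]. The new ingredients are the exchange equation (5) and the convexity in Lemma 2.

Section II formulates the game and develops these two ingredients. Section III solves the game of degree, Section IV treats the game of kind, and Section V concludes.

## II. Problem Formulation

### A. Game Model

Let $\mathcal S=\{z=0\}$ be the surface and $\mathcal H=\{z\ge0\}$ the airspace. The state is $\mathbf x=(A,D,T)$, with $A,D\in\mathcal H$ and $T\in\mathcal S$. The paths are Lipschitz and satisfy

$$|\dot A|\le1,\qquad|\dot D|\le\nu,\qquad|\dot T|\le\gamma,\qquad 0<\gamma<1\le\nu .$$

This is the *surface game*. In the *planar game*, $A$ and $D$ are also confined to $\mathcal S$.

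Let $r>0$, and let $|A-D|>r$ initially. The interception time $t_f$ is the first time at which $|A-D|\le r$, or $\infty$ if there is none. The payoff is the closest approach

$$\inf_{0\le t<t_f}|A(t)-T(t)| .$$

It is minimized by $A$ and maximized by the $D$–$T$ team. Unlike the distance at interception, this payoff decides the game of kind directly for every $R$.

A strategy divides time into a locally finite sequence of intervals and chooses the motion on each interval from the play up to its start. A number is the *value* if each side can guarantee it, up to any $\varepsilon>0$, against all motions of the other side.

Four constants recur:

$$g=1-\gamma^2,\qquad n=\nu^2-1,\qquad \bar w=\frac{\gamma g}{\nu n},\qquad \bar\rho=\frac{\nu g}{\gamma n}\,r .\tag{1}$$

For $\nu=1$, the quantities $\bar w$, $\bar\rho$ and $g/n$ are infinite.

### B. Dominant Regions

In the lemmas, $A$ and $D$ may lie anywhere in $\mathbb R^3$. For a point $q=(p,z)$ with $p\in\mathbb R^2$, let

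$$a=|q-A|,\quad b=|q-D|,\quad c=|p-T|,\qquad e=\gamma a-c,\quad f=b-\nu a .$$

We call $(a,b,c)$ the *triple* of $q$. The number $e$ is the lead of $T$ over $A$ in a race to $q$, and $f$ is the lag of $D$. Let $T_z$ be the point at height $z$ over $T$, and let $y=|T_z-A|$. The functions

$$\xi=b^2-a^2,\qquad \eta=a^2-c^2$$

are affine in $p$, and $\xi$ is affine in $q$. Two facts are used throughout.

**(F1)** At $T_z$, both $e$ and $\gamma a+c$ equal $\gamma y$. Along a horizontal ray from $T_z$, the first decreases and the second increases, at rates between $1-\gamma$ and $1+\gamma$.

**(F2)** For $f_0>0$, the difference $f-f_0$ has the sign of

$$\Phi=\xi-na^2-2\nu f_0a-f_0^2 .$$

This function is concave in $q$, and strictly concave on lines that miss $A$.

Hence the dominant region $K=\{f\ge r\}$ of $A$ is convex. If $f(q)>r$, then $A$ can fly straight to $q$ unintercepted, since $|A(t)-D(t)|\ge b-\nu t-(a-t)\ge f(q)$ for $t\le a$.

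Let $Z(\mathbf x)$ be the open interval of heights of the points with $f>r$. It contains the height $z_A$ of $A$. By (F2), $\nabla_pf\ne0$ wherever $f=r$ and $z\in Z(\mathbf x)$.

### C. Exchanging Lead for Reach

From now on, a triple is any $(a,b,c)$ with nonnegative entries, and $e,f,\xi,\eta$ are defined by the formulas above. For $0\le w=e/f<\bar w$, define

$$M(w)=\left(\frac{\sqrt w+\sqrt{(\gamma+\nu w)(\nu g-n\gamma w)}}{\nu\gamma+nw}\right)^{2},\qquad s=\sqrt{\frac wM},\qquad a^*=\frac{e+sf}{\gamma-\nu s}.\tag{2}$$

For $w\ge\bar w$, put $a^*=\infty$.

Among the triples with given $e\ge0$ and $f>0$, the ratio $u=c/b$ increases with $a$ from $0$ toward $\gamma/\nu$, and $a=(e+uf)/(\gamma-\nu u)$. Let

$$\lambda(\mu)=a-\gamma c-\mu u(\nu b-a).\tag{3}$$

For $c>0$, this is a strictly decreasing function of $\mu$. Denote its zero by $\hat\mu$.

**Lemma 1.**

(i) If $w<\bar w$, then $s<\gamma/\nu$ and

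$$\lambda(M)=\frac{Mf\,(u-s)^2}{\gamma-\nu u}.\tag{4}$$

Thus $\lambda(M)\ge0$, with a double zero at $a=a^*$. If $\nu>1$, then $s\to\gamma/\nu$ and $M\to\bar\rho/r$ as $w\to\bar w$.

(ii) As $a\to\infty$, $\hat\mu\to\bar\rho/r$. If $w\ge\bar w$, then $\hat\mu>\bar\rho/r$. If $e,c>0$, then $fc(a-\gamma c)-eb(\nu b-a)$ has the sign of $a-a^*$.

(iii) $M$ is concave and strictly increasing, $M(0)=g/(\nu\gamma)$, and $s$ is strictly increasing in $w$.

*Proof.* (i) Substituting $a=(e+uf)/(\gamma-\nu u)$ into (3) gives

$$\lambda(\mu)=\frac{f\,(\mu u^2-2Bu+w)}{\gamma-\nu u},\qquad 2B=\nu\gamma(\mu+w)+n\mu w-g .$$

The equation $B=\sqrt{\mu w}$ is quadratic in $\sqrt\mu$, and $\sqrt M$ is its larger root. This gives (4). The inequality $s<\gamma/\nu$ is equivalent to $n^2w(\gamma+\nu w)<\gamma^2(\nu g-n\gamma w)$. It holds for $w<\bar w$ and becomes an equality at $\bar w$ when $\nu>1$. The limit of $M=w/s^2$ follows.

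(ii) With $v=1/a$, one has $\hat\mu=N_1/N_2$, where

$$N_1=\frac1{\gamma-ev}-\gamma,\qquad N_2=\nu-\frac1{\nu+fv}.$$

Letting $v\to0$ gives the limit. Since $N_1$ is convex, $N_2$ is strictly concave, and both are positive, the function

$$N_1'N_2-N_1N_2'=\frac{a^2}{b^2c^2}\bigl[eb(\nu b-a)-fc(a-\gamma c)\bigr]$$

increases strictly with $v$. If $w<\bar w$, it vanishes at $a^*$, because $\hat\mu$ attains its minimum $M$ there by (4). If $w\ge\bar w$, it is already nonnegative at $v=0$, where it has the sign of $e\nu n-f\gamma g$. The remaining claims follow.

(iii) For $w>0$, writing $t=e/a$ in $M=\min\hat\mu$ gives

$$M(w)=\min_{0<t<\gamma}\Bigl(\frac1{\gamma-t}-\gamma\Bigr)\frac{\nu w+t}{nw+\nu t}.$$

Each function under the minimum is concave and strictly increasing in $w$, so $M$ is too. Since $M(0)>0$, concavity makes $w/M$ strictly increasing. ∎

For $0\le\rho<\bar wr$, let $E_\rho$ solve the *exchange equation*

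$$\frac{dE}{df}=M\!\left(\frac Ef\right),\qquad E(r)=\rho,\tag{5}$$

for $f\ge r$, as long as $E/f<\bar w$. The equation is separable, since

$$f\,\frac{dw}{df}=M(1-s^2)\ge gM(0)>0 .\tag{6}$$

So the solution is unique, and $w$, $M$, $s$ and $a^*$ increase strictly with $f$ along it.

For $\rho>0$,

$$\partial_\rho E=\exp\int_r^fM'(E_\rho(t)/t)\,\frac{dt}{t}.$$

By Lemma 1(iii), $E$ is therefore increasing and concave in $\rho$. Write $\rho=P(e,f)$ for its inverse, and put $P(e,r)=e$ for all $e$. Then $P$ is convex and increasing in $e$, and

$$\chi:=\partial_eP\ge\rho/e,\qquad \partial_fP=-M\chi\quad(f>r).\tag{7}$$

The first inequality also holds at $f=r$, where $\chi=1$.

**Definition 1.** For $\rho\ge0$, the set $\mathcal N_\rho$ consists of two kinds of triples:

- *straight* triples, with $f=r$ and $e=\rho$;
- *curved* triples, with $f>r$, $e=E_\rho(f)$ and $a\ge a^*$.

On $\mathcal N_\rho$, one has $\rho\le e\le\gamma a$, $\eta\ge ga^2$ and $f\le r+e/M(0)$. Moreover, $a^*\to\infty$ as $w\to\bar w$. Hence the pairs $(\rho,X)$ with $X\in\mathcal N_\rho$ and $a\le C$ form a compact set. This remains true when $(\gamma,\nu,r)$ varies in a compact set.

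A point $(\xi,\eta,a)\in\mathbb R^3$ *dominates* a triple $X_1$ if $\xi\le\xi_1$, $\eta\ge\eta_1$ and $a\le a_1$. Let $\mathcal K_\rho$ be the set of points that dominate some triple of $\mathcal N_\rho$. For $k,\ell\ge0$, put

$$\Psi=\eta-k\xi-2\ell a=(g-kn)a^2+2(\gamma e-k\nu f-\ell)a-e^2-kf^2 .\tag{8}$$

At a fixed state and height, $\Psi$ is a concave function of $p$.

**Lemma 2.** Let $0\le\rho<\bar\rho$.

(i) If $k\ge g/n$, then $\Psi$ is unbounded below on $\mathcal N_\rho$. If $k<g/n$, it has exactly one minimizer on $\mathcal N_\rho$.

(ii) If the minimizer has $c>0$, then $\mu=k/u$ satisfies $\ell=\lambda(\mu)$. Moreover, $\mu=M$ if the minimizer is curved, and $\mu\le M$ if $a>a^*$. Conversely, every curved triple is the minimizer for $k=Mu$ and $\ell=\lambda(M)$.

(iii) $\mathcal K_\rho$ is closed and convex.

*Proof.* The first claim follows from (8) on straight triples, since $\gamma\rho<\nu rg/n$.

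Let $k<g/n$. By (6), either $f$ is bounded on $\mathcal N_\rho$, or $w\to\infty$ as $f\to\infty$. In both cases $f=o(a)$ as $a\to\infty$. Thus $\Psi\to\infty$, and a minimizer exists. In the coordinates $(a,f)$ on $\mathcal N_\rho$,

$$\tfrac12\partial_a\Psi=\lambda(k/u)-\ell,\qquad \tfrac12\partial_f\Psi=b\,(Mu-k).\tag{9}$$

Call a curved triple *stationary* if both derivatives vanish.

*A curved minimizer is stationary.* If $\partial_a\Psi\ne0$, then $a=a^*$ and $\partial_a\Psi>0$. Hence $\lambda(k/u)>0=\lambda(M)$, so that $k<Mu$ and $\partial_f\Psi>0$. Lowering $f$ along $a=a^*$ would then lower $\Psi$. So $\partial_a\Psi=0$, and varying $f$ with $a-a^*$ fixed gives $\partial_f\Psi=0$.

*A stationary triple is better than all triples with smaller $f$.* Let it have $f=f_1$, and write $k^*=Ms$. By (4) and (9), $k^*\le k<\gamma M/\nu$ at $f_1$, and $\ell=\psi(f_1)$, where

$$\psi(f)=\frac{f\,(k-k^*)^2}{\gamma M-\nu k}.$$

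Consider the part of $(r,f_1)$ where $\gamma M>\nu k$, and let primes denote $d/df$. Since $w=k^{*2}/M$ and $M$ increases, $w'\le2s\,k^{*\prime}$. Also $0<k-k^*<M(1-s)$. By (6),

$$\frac1f\le\frac{2s\,k^{*\prime}}{M(1-s^2)}<\frac{2k^{*\prime}}{k-k^*}.$$

So the numerator of $\psi$ decreases strictly while its denominator increases, and $\psi>\ell$ on this part.

For $r<f<f_1$, let $\hat a(f)$ minimize the quadratic (8) over all real $a$. Since $k>k^*$, one has $\partial_a\Psi<0$ at $a^*$, and thus $\hat a>a^*$.

We claim that $u<k/M$ at $\hat a$. This is clear if $k/M\ge\gamma/\nu$. Otherwise, $\frac12\partial_a\Psi=\psi(f)-\ell>0$ at the triple with $u=k/M$, and the claim follows again. By (9), $\Psi(\hat a(f),f)$ has a negative derivative on $(r,f_1)$.

Consequently, there is at most one stationary triple, and if it exists it is the unique minimizer. If it does not exist, the minimizer is straight, and it is unique because (8) is strictly convex in $a$. At a straight minimizer, $c>0$ gives $\partial_a\Psi=0$, and $a>a^*$ gives $\partial_f\Psi\ge0$. This proves (i) and (ii).

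(iii) The set $\mathcal K_\rho$ is closed, because $\eta$ has compact sublevel sets on $\mathcal N_\rho$. Let $m(k,\ell)=\inf_{\mathcal N_\rho}\Psi$. By (i) and Danskin's theorem, $m$ has the gradient $(-\xi_1,-2a_1)$ for $k<g/n$, where $X_1$ is the minimizer.

Take a convex combination of points of $\mathcal N_\rho$ in the coordinates $(\xi,\eta,a)$. Lower its $\xi$ and $a$ by $\varepsilon$, and call the result $Y$. Then

$$m(k,\ell)-\Psi(Y)\le-\varepsilon(k+2\ell).$$

The left-hand side is upper semicontinuous, so it attains its maximum over $k,\ell\ge0$, at some $k<g/n$. The first-order conditions there are

$$\xi\le\xi_1,\qquad a\le a_1,\qquad k(\xi-\xi_1)=\ell(a-a_1)=0.$$

The maximum therefore equals $\eta_1-\eta$, which is nonpositive. So $Y\in\mathcal K_\rho$, and letting $\varepsilon\to0$ proves convexity. ∎

## III. Game of Degree

### A. Aim Points

**Definition 2.** Let $|A-D|>r$ and $z\in Z(\mathbf x)$, and let $q$ range over the plane at height $z$.

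- In the *evasion case* $f(T_z)\le r$, put $U(\mathbf x,z)=\min\{\gamma a+c: f\ge r\}$.
- In the *crossing case* $f(T_z)>r$, let $U(\mathbf x,z)$ be the largest $\rho$ such that the triple of some $q$ lies in $\mathcal N_\rho$. If there is no such $\rho$, put $U=0$.

A point attaining the extremum is an *aim point*. Finally,

$$W(\mathbf x)=\inf_{z\in Z(\mathbf x),\ z\ge0}\sqrt{z^2+U(\mathbf x,z)^2}.\tag{10}$$

The extrema defining $U$ exist by (F1) and compactness. In the crossing case $U\le\gamma y$, and in the evasion case $U\ge\gamma y$. If $f(T_z)=r$, then $U=\gamma y$.

One operation is used repeatedly. Suppose that the triple of $q$ dominates $X_1$. Move $q$ along a horizontal half-line on which $\eta$ is constant and $\xi$ does not increase, until $a=a_1$. The new point still dominates $X_1$, and it has $e\ge e_1$ and $f\le f_1$. We call this *sliding*.

*Remark 1.* Keeping only straight triples gives the evasion and crossing payoffs of [11]. Curved triples have the following interpretation, which the proofs do not use. While $T$ and $D$ run toward $q$, the lead $e$ cannot fall and the lag $f$ cannot rise. Sliding $q$ sideways spends lead and reduces lag, at the price $de/df=\hat\mu$. The lowest price is $M$, and it is available at $a=a^*$. By alternating runs and small slides, the team follows (5) down to $f=r$.

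Let $\mathbf a=(q-A)/a$ and $\mathbf b=(q-D)/b$, so that $\nabla f=\mathbf b-\nu\mathbf a$. The subscripts $h$ and $z$ denote horizontal and vertical parts.

**Lemma 3.** Let $\rho=U(\mathbf x,z)$.

(i) In the crossing case, $U\ge\rho'$ whenever some point at height $z$ dominates a triple of $\mathcal N_{\rho'}$.

(ii) If $\rho>0$, every aim point admits $\mu>0$ and a horizontal unit vector $\mathbf c$ such that

$$\gamma\mathbf a_h-\mathbf c=\mu\nabla_pf,\qquad \rho=P\bigl(\gamma a-\mathbf c\cdot(p-T),\,f\bigr).\tag{11}$$

In the crossing case, $\mathbf c=(p-T)/c$.

(iii) In the crossing case, let $\rho>0$, and suppose that $\rho<\bar\rho$ or $z=z_A=z_D$. Then all aim points have the same triple $X_1$. With $k=\mu u>0$ and $\ell=\lambda(\mu)\ge0$,

$$\max_p\Psi=\min_{\mathcal N_\rho}\Psi=\Psi(X_1).\tag{12}$$

Moreover, $\mu=M$ if $X_1$ is curved, and $\ell=0$ only if $a_1\le a^*$.

*Proof.* If $f(T_z)<r$, an aim point has $f=r$ by (F1), and (11) is the Lagrange condition with $\mathbf c=(T-p)/c$. If $f(T_z)=r$, the aim point is $T_z$. Then choose $\mu>0$ with $|\gamma\mathbf a_h-\mu\nabla_pf|=1$, and define $\mathbf c$ by (11). Note that (11) always excludes $\mu=0$, since $\gamma<1$.

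In the crossing case, let $\tilde\rho\ge U$ be the largest level at which some point dominates a triple, or zero if there is none. It exists by sliding, (F1) and compactness. Part (i) states that $\tilde\rho=U$, which is clear if $\tilde\rho=0$.

Let $0<\tilde\rho<\bar\rho$. The set

$$\mathcal Y=\{(\xi(p),\eta(p),t):p\in\mathbb R^2,\ t\ge a(p)\}$$

is convex. It misses the interior of $\mathcal K_{\tilde\rho}$, because an interior point also dominates a triple of a slightly higher level. By Lemma 2, a plane separates the two sets.

The separating functional is bounded below on $\mathcal K_{\tilde\rho}$, so it has the form $k_0\eta-k\xi-2\ell a$ with nonnegative coefficients. Here $k_0>0$, since $\xi$ and $a$ are unbounded above on straight triples. Hence we may take it to be $\Psi$, with $k<g/n$.

Take a point that dominates a triple $X_1\in\mathcal N_{\tilde\rho}$, and slide it. Domination gives $\Psi(p)\ge\Psi(X_1)$, and separation gives the reverse inequality. So $X_1$ is the unique minimizer, $p$ is a maximizer, and

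$$a=a_1,\qquad c=c_1,\qquad k(\xi-\xi_1)=0 .$$

If $c_1=0$, then $X_1$ is straight and $f(T_z)\le r$, a contradiction. So $c>0$, and Lemma 2(ii) gives $\ell=\lambda(\mu)$ with $\mu=k/u$. Therefore

$$0=\nabla_p\Psi=2c\,\bigl(\gamma\mathbf a_h-\mathbf c-\mu\nabla_pf\bigr).\tag{13}$$

Thus $k>0$, so the triple of $p$ is $X_1$ and $U=\tilde\rho$. The same argument applies to every aim point. Finally, $a_1>a^*$ implies $\ell\ge\lambda(M)>0$.

Let $\tilde\rho\ge\bar\rho$. Then $\mathcal N_{\tilde\rho}$ has only straight triples, and sliding gives a point with $e\ge\tilde\rho$ and $f\le r$. By (F1), the maximizers of $e$ on $\{f\le r\}$ have $f=r$. So $U=\tilde\rho$, these maximizers are the aim points, and (11) is their Lagrange condition.

If in addition $z=z_A=z_D$, then (11) reads $(\gamma+\nu\mu)\mathbf a=\mathbf c+\mu\mathbf b$. The triangle inequality gives

$$\mu\le\mu_1:=\frac{1-\gamma}{\nu-1}<\frac{\bar\rho}{r}.\tag{14}$$

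Hence $k<g/n$, and $\ell>0$ by Lemma 1(ii). By (13), $p$ maximizes the concave function $\Psi$. By (9), its triple is the unique minimizer on $\mathcal N_\rho$. ∎

**Lemma 4.** Let $U(\mathbf x,z)>0$, and take an aim point. Near $(\mathbf x,z)$ there is a smooth function $G$, convex in the height, such that $G(\mathbf x,z)=U(\mathbf x,z)$ and $U\ge G-O(h^3)$ at distance $h$ from $(\mathbf x,z)$. At $(\mathbf x,z)$,

$$\nabla_{\mathbf x}G=\chi\bigl(-(\gamma+\nu\mu)\mathbf a,\ \mu\mathbf b,\ \mathbf c\bigr),\qquad \partial_zG=\chi\,(\gamma\mathbf a_z-\mu\,\partial_zf).\tag{15}$$

*Proof.* Let $f_1$ be the lag at the aim point, and keep $f_1$ and $\mathbf c$ fixed. For nearby states and heights, define

$$L=\min_p\{\gamma a-\mathbf c\cdot(p-T): f\ge f_1\},\qquad G=P(L,f_1).$$

By (F2), the program is jointly convex in $p$ and the height. So $L$ and $G$ are convex in the height. By (11), the aim point solves the program, with $\mu>0$ and $\nabla_pf\ne0$.

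Write the constraint as $\Phi\ge0$. The Hessian of the Lagrangian is then at least $\gamma\nabla^2a$, which is positive except in the direction $\mathbf a$. That direction is not tangent to the constraint, because $\mathbf a\cdot\nabla f=\mathbf a\cdot\mathbf b-\nu=0$ would give $\nabla f=0$. So the minimizer is unique and nondegenerate. The implicit function theorem makes $L$ smooth, and the envelope theorem gives (15).

Let $f_1=r$. At a nearby pair in the evasion case, $U\ge L$ is immediate. In the crossing case, the objective equals $e$ on the ray from $T_z$ with heading $\mathbf c$. Since $e\to-\infty$, this ray leaves $K$, at a point with $e\ge L$. Hence $U\ge L$ again.

Let $f_1>r$. By (11), $\mathbf c\cdot\nabla_pf<0$. So the same ray contains a point with $f=f_1$ within $O(h)$ of the aim point, and $e\ge L$ there. If $a\ge a^*$ at this point, then $U\ge G$.

Otherwise, for small $h$, the original triple has $a=a^*$, and the new one has $0<a^*-a=O(h)$. Raise $a$ with $\xi$ and $\eta$ fixed. Then

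$$\frac{df}{da}=\frac ab-\nu<0,\qquad \frac{de}{da}-M\frac{df}{da}=-\frac{\lambda(M)}c=O\bigl((a-a^*)^2\bigr).$$

At the original triple, $(e,f)$ thus moves down the graph of $E_\rho$ to first order, so $d(a-a^*)/da\ge1$ there. Hence $a=a^*$ is reached after a change of $O(h)$, during which $P$ changes by $O(h^3)$ by (7). Our point dominates the resulting curved triple, and Lemma 3(i) applies. ∎

For $\zeta=(\zeta_A,\zeta_D,\zeta_T)$, the Hamiltonian of the game is

$$\mathscr H(\zeta)=-|\zeta_A|+\nu|\zeta_D|+\gamma|\zeta_T| .$$

By (15), $\mathscr H(\nabla_{\mathbf x}G)=0$. Subgradients and supergradients below are meant in the Fréchet sense.

**Lemma 5.**

(i) $U$ is continuous in $(\mathbf x,z)$, upper semicontinuous in $(\gamma,\nu,r)$, and convex in $z$. Where $U>0$, limits of aim points are aim points.

(ii) On the open set of states with $|A-D|>r$ and $Z(\mathbf x)\cap[0,\infty)\neq\emptyset$, the infimum (10) is attained at a unique height. This height and $W$ are continuous.

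(iii) Where $0<W<\bar\rho$, the function $W$ has a nonzero subgradient $\zeta$ with $\mathscr H(\zeta)=0$.

*Proof.* (i) Lower semicontinuity follows from Lemma 4 and $U\ge0$.

Along sequences in the crossing case, upper semicontinuity follows from the compactness noted after Definition 1, or from $U\le\gamma y$ if the limit has $f(T_z)=r$. Along sequences in the evasion case, it follows because the aim point of the limit is approximated by points with $f>r$. Compactness and (F1) give the claim on aim points.

At each height, the continuous function $U(\mathbf x,\cdot)$ is supported from below by an affine function, up to $O(h^3)$. So $U+\varepsilon z^2$ minus an affine function has no interior local maximum, and $U$ is convex in $z$.

(ii) The function $F=z^2+U^2$ is strictly convex in $z$. If it has no minimizer, it decreases toward a finite endpoint $\bar z$ of $Z(\mathbf x)$, and $\bar z\ne z_A$. By (F2), $K$ has at most one point at height $\bar z$.

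Near $\bar z$, $U$ is bounded, and it is bounded away from zero. Indeed, $U\ge\gamma y\ge\gamma|z-z_A|$ in the evasion case. In the crossing case, a fixed $p$ close to $T$ has $f<r$, which gives $U\ge\gamma y/2$ by (F1).

The aim points are bounded, so they accumulate at a point $\bar q\in K$ of height $\bar z$. This point maximizes $f$ on its plane, so $\nabla_pf(\bar q)=0$, and (11) gives $\mu\to\infty$. By (F2) and $f(A)>r$, the derivative $\partial_zf(\bar q)$ is nonzero and has the sign of $z_A-\bar z$. By (7) and (15), $F$ then increases toward $\bar z$ with unbounded slope, a contradiction.

Continuity of the minimizer and of $W$ follows from (i) and strict convexity.

(iii) Let $z_0$ be the minimizer. If $U(\mathbf x,z_0)=0$, then $z_0=W>0$ and $F'(z_0)=2z_0\ne0$, which is impossible. So $0<U<\bar\rho$ near $z_0$.

For such heights, the triple of the aim point is unique. In the crossing case, this is Lemma 3(iii). In the evasion case, every aim point solves the program defining $L$, whose solution is unique. By (i), the triple is continuous in $z$.

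The multiplier $\mu$ is the only positive root of $|\gamma\mathbf a_h-\mu\nabla_pf|^2=1$. At a fixed state, the coefficients of this quadratic depend only on $z$, $a$ and $b$. So the slope in (15) is continuous in $z$. This slope is a subgradient of the convex function $U(\mathbf x,\cdot)$, which is therefore differentiable at $z_0$.

Put $\tilde F=z^2+G^2$. We have shown that $\partial_z\tilde F(\mathbf x,z_0)(z-z_0)\ge0$ for all $z\ge0$. Let $\mathbf x'$ be at distance $h$ from $\mathbf x$, and let its minimizing height be at distance $j$ from $z_0$, so that $j\to0$ as $h\to0$. By Lemma 4 and the convexity of $G^2$ in the height,

$$W(\mathbf x')^2\ge\tilde F(\mathbf x',z_0)-Chj+j^2-C(h+j)^3\ge\tilde F(\mathbf x',z_0)-O(h^2).$$

Hence $(U/W)\nabla_{\mathbf x}G$ is the required subgradient. ∎

### B. Strategies

The first tool is standard [14], [15], and its short proof is included.

**Lemma 6.** Let $\dot{\mathbf x}=\mathbf v_1+\mathbf v_2$, where side $i$ chooses $\mathbf v_i$ in a compact set. Let $\varphi$ be continuous on an open set, and suppose that every supergradient $\zeta$ of $\varphi$ satisfies

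$$\max_{\mathbf v_1}\zeta\cdot\mathbf v_1+\min_{\mathbf v_2}\zeta\cdot\mathbf v_2\ge0.$$

Fix a compact subset $\mathcal C$, a finite horizon and $\varepsilon>0$. Then side 1 can keep $\varphi(\mathbf x(t))\ge\varphi(\mathbf x(0))-\varepsilon$ up to the horizon, as long as $\mathbf x$ stays in $\mathcal C$.

*Proof.* Let

$$\varphi_\alpha(\mathbf x)=\max_{\mathbf x'}\Bigl[\varphi(\mathbf x')-\frac{|\mathbf x'-\mathbf x|^2}{2\alpha}\Bigr],$$

where $\mathbf x'$ ranges over a compact neighborhood of $\mathcal C$. For small $\alpha$, $\varphi_\alpha$ is uniformly close to $\varphi$ on $\mathcal C$, and the maximizers are interior. Then $\zeta=(\mathbf x'-\mathbf x)/\alpha$ is a supergradient of $\varphi$ at $\mathbf x'$, and

$$\varphi_\alpha(\mathbf x+\boldsymbol\delta)\ge\varphi_\alpha(\mathbf x)+\zeta\cdot\boldsymbol\delta-\frac{|\boldsymbol\delta|^2}{2\alpha}.$$

Using the maximizing $\mathbf v_1$ for a time $h$ loses at most $Ch^2/\alpha$. The total loss tends to zero with $h$. ∎

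The attacker faces an additional difficulty: there may be several aim points, and it must hedge between them. The next lemma shows that it can, and that any spare speed yields progress.

**Lemma 7.** Let $(\mathbf x,z)$ be as in Lemma 3(iii), and let $\vartheta>0$. For all admissible velocities of $D$ and $T$, there is a velocity of $A$ of norm at most $1+\vartheta$ for which the upper right derivative of $U(\cdot,z)$ is at most $-\vartheta\sqrt g\,U/y$.

*Proof.* Take $\Psi$ and $X_1$ from (12). At the state $\mathbf x+h\mathbf v$, let $\rho'$ be the value of $U$, and let $p'$ be an aim point with triple $X'$. By Lemma 5(i), $X'\to X_1$ as $h\to0$.

Keep the lag of $X'$, change its lead to that of level $\rho$, and adjust $a$ by $O(|\rho'-\rho|)$ if necessary. The result lies in $\mathcal N_\rho$. Since $\partial_a\Psi=0$ and $\partial_e\Psi=2c_1$ at $X_1$,

$$\Psi(X')\ge\Psi(X_1)+\bigl(2c_1/\chi+o(1)\bigr)(\rho'-\rho).$$

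On the other hand, at the state $\mathbf x$, the point $p'$ has $\Psi\le\Psi(X_1)$. Subtracting gives

$$\limsup_{h\downarrow0}\frac{\rho'-\rho}h\le\frac\chi{c_1}\max_{q\in\mathcal Q}\bigl[-\Theta(q-A)\cdot\mathbf v_A+k(q-D)\cdot\mathbf v_D+(p-T)\cdot\mathbf v_T\bigr].\tag{16}$$

Here $\mathcal Q$ is the convex hull of the aim points, and

$$\Theta=1+k-\ell/a_1=(\gamma c_1+\nu kb_1)/a_1 .$$

By the minimax theorem, some $\mathbf v_A$ makes the maximum in (16) at most

$$\max_{\mathcal Q}\,[-(1+\vartheta)\Theta a+\nu kb+\gamma c].$$

On $\mathcal Q$, one has $\xi=\xi_1$, $\eta=\eta_1$ and $\sqrt g\,a_1\le\sqrt{\eta_1}\le a\le a_1$. We claim that

$$\nu kb+\gamma c\le\Theta a\quad\text{on }\mathcal Q .\tag{17}$$

Equality holds where $a=a_1$. If $a<a_1$ somewhere on $\mathcal Q$, then (12) forces $\ell=0$. So $a_1\le a^*$ and $k=(a_1-\gamma c_1)/(\nu b_1-a_1)$. With $t=a^{-2}$, the function

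$$(\nu kb+\gamma c)/a=\nu k\sqrt{1+\xi_1t}+\gamma\sqrt{1-\eta_1t}$$

is concave in $t$. Its derivative at $t=a_1^{-2}$ equals

$$\frac{a_1^2}{2}\Bigl(\frac{kf_1}{b_1}-\frac{e_1}{c_1}\Bigr),$$

which is nonpositive by Lemma 1(ii). This proves (17).

The right-hand side of (16) is thus at most $-\vartheta\sqrt g\,\gamma\chi$. Finally, $\chi\ge\rho/e_1\ge\rho/(\gamma y)$. ∎

Lemma 7 lowers $U$, but it does not by itself bring $A$ close to $T$. The next lemma completes the attack.

**Lemma 8.** Ignore the ground and interception. Fix $z$, and suppose that no point at height $z$ dominates a triple of $\mathcal N_0$. Then, for all $r_0<r$ and $\varepsilon>0$, $A$ can reach in finite time a state with $f(T_z)>r_0$ and $y<\varepsilon$.

*Proof.* *Step 1: a quadratic certificate.* The closed convex sets $\mathcal Y$ and $\mathcal K_0$ are disjoint. Nonzero recession directions of $\mathcal Y$ have a positive third component. Those of $\mathcal K_0$ do not, since $a\le\sqrt{\eta/g}$ on $\mathcal K_0$. Disjoint closed convex sets without a common recession direction are strongly separated [16, Cor. 11.4.1]. As in Lemma 3, this gives

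$$\sup_p\Psi<\min_{\mathcal N_0}\Psi .$$

Since $|\xi|\le C(1+a)$ at a fixed state, slightly increasing $k$ and $\ell$ in a suitable ratio preserves this inequality. So we may assume $k>0$. Then $\partial_a\Psi<0$ at $a=0$ by (8), and the minimizer $X_1$ has $c_1>0$. Let $\mu=k/u_1$.

To a triple and a multiplier, assign

$$\Lambda=\mu f-e,\qquad \sigma=(\sigma_A,\sigma_D,\sigma_T)=\Lambda\Bigl(\frac a{\gamma+\nu\mu},\ \frac b\mu,\ c\Bigr).$$

For a given $\sigma$, define a function of the point $q$ by

$$S_\sigma=1+\frac{a^2}{\sigma_A}-\frac{b^2}{\sigma_D}-\frac{c^2}{\sigma_T}.$$

For the $\sigma$ assigned to $(X_1,\mu)$, one has $\Lambda>0$ and

$$\Psi-\Psi(X_1)=\Lambda c_1S_\sigma+\frac\ell{a_1}(a-a_1)^2 .$$

Hence $\sup_pS_\sigma<0$.

*Step 2: a path of certificates.* Starting from $X_1$, lower $a$ to $a^*$ with $e$, $f$ and $\mu$ fixed. If $X_1$ is curved, continue along $a=a^*$ and $\mu=M$ down to $f=r$. In both cases $\sigma$ ends at $(0,r^2,0)$. Since $\mu\le M$, one has, before the endpoint,

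$$\omega:=\frac1{\sigma_D}+\frac1{\sigma_T}-\frac1{\sigma_A}=\frac{\lambda(\mu)}{\Lambda ac}\ge0 .$$

On the first part of the path, $-d\sigma$ has the direction

$$\Bigl(\frac1{\gamma+\nu\mu},\ \frac\nu\mu,\ \gamma\Bigr).\tag{18}$$

The same is true on the second part. To see this, let $\theta=(1/\sigma_A,-1/\sigma_D,-1/\sigma_T)$ and $\Xi=(a^2,b^2,c^2)$. Then

$$\theta\cdot\Xi=-1,\qquad \theta\cdot d\Xi=\frac{2}{\Lambda}(de-\mu\,df)=0,$$

so $d\theta\perp\Xi$. Also $d\theta\perp(1,1,1)$, since $\omega\equiv0$ on this part. The path through the same triple with $e,f,\mu$ fixed has both properties too, the second by the double zero in (4). Hence the two tangents are parallel.

They have the same orientation, because $\sigma_A=a^*\Lambda/(\gamma+\nu M)$ increases with $f$. Indeed, $a^*$ increases, and $d\Lambda=f\,dM$ gives

$$d\frac{\Lambda}{\gamma+\nu M}=\frac{\gamma f+\nu e}{(\gamma+\nu M)^2}\,dM .$$

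The directions (18) lie in the convex cone of positive vectors $\Delta$ with

$$\frac1{\Delta_A}\ge\frac{\nu^2}{\Delta_D}+\frac{\gamma^2}{\Delta_T}.\tag{19}$$

Therefore every decrement of $\sigma$ along the path satisfies (19).

Now add a small $\alpha>0$ to $\sigma_A$ along the whole path, and then add a much smaller positive number to $\sigma_T$. The decrements are unchanged, and $\omega$ is bounded below by a positive constant. Initially, $\max_pS_\sigma<0$ still holds.

*Step 3: the strategy.* Cut the path into $N$ pieces of equal length. For a piece from $\sigma$ to $\sigma-\Delta$, let $q$ maximize $S_\sigma$ at height $z$. Let $A$ fly toward $q$ for the time $h=a\Delta_A/\sigma_A$. Afterward, the triple $(a',b',c')$ of this same point satisfies

$$\frac{a^2}{\sigma_A}=\frac{a'^2}{\sigma_A-\Delta_A}+\frac{h^2}{\Delta_A},$$

and, by the Cauchy–Schwarz inequality,

$$\frac{b^2}{\sigma_D}\le\frac{b'^2}{\sigma_D-\Delta_D}+\frac{\nu^2h^2}{\Delta_D},\qquad \frac{c^2}{\sigma_T}\le\frac{c'^2}{\sigma_T-\Delta_T}+\frac{\gamma^2h^2}{\Delta_T}.$$

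By (19), $S$ has not increased at $q$.

Since $h\le C(1+|\mathbf x|)/N$, the total time and the state are bounded independently of $N$. The new gradient of $S$ at $q$ is $O(1/N)$, and its Hessian in $p$ is $-2\omega I$. So $\max_pS$ rises by at most $O(1/N^2)$ per piece, and it stays negative for large $N$.

At the end, evaluation at $T_z$ gives $b^2>r^2(1+y^2/\alpha)$, where $b=|T_z-D|$. Thus $b>r$ and $y<\sqrt\alpha\,b/r$.

Finally, let $A$ fly repeatedly to the current $T_z$. Each flight multiplies $y$ by at most $\gamma$, and the total time is at most $y/(1-\gamma)$. Hence

$$f(T_z)\ge b-Cy\ge r-C\sqrt\alpha$$

throughout, where $C$ depends only on $\gamma$ and $\nu$. This exceeds $r_0$ for small $\alpha$. ∎

### C. The Value

**Theorem 1 (Value).** Let $0<\gamma<1\le\nu$ and $|A-D|>r>0$.

(i) If $W(\mathbf x)<\bar\rho$, the value of the surface game is $W(\mathbf x)$. For $\nu=1$, this covers every state. If $W(\mathbf x)\ge\bar\rho$, the team can guarantee every payoff below $\bar\rho$.

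(ii) The value of the planar game is $U(\mathbf x,0)$ at every state, for every $\nu\ge1$.

*Proof.* (i) *Guarantee of the team.* Let $0<\rho_1<\min(W(\mathbf x),\bar\rho)$. For the radius $r'<r$, the function (10) becomes $W'(\mathbf x)=(r'/r)W(r\mathbf x/r')$. By continuity, we can choose $r'$ so that $W'(\mathbf x)$ and $\bar\rho r'/r$ exceed $\rho_1$.

Let $\varphi=\min(W',\rho_1)$. By Lemma 5(iii), every supergradient of $\varphi$ is zero or a nonnegative multiple of a vector with $\mathscr H=0$. Apply Lemma 6 on successive unit time intervals, with errors summing to $\varepsilon$. As compact sets, take the reachable states with $z_A\ge0$ and $|A-D|\ge r$.

Choosing $z=z_A$ in (10) shows that $W'\le|A-T|$. So $|A-T|\ge\rho_1-\varepsilon$ until interception. This strategy steers a virtual defender, which may go below the surface. The real defender follows its projection onto $\mathcal H$, which is at least as close to $A$.

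*Guarantee of the attacker.* Let $z$ attain (10), and let $U_0=U(\mathbf x,z)<\bar\rho$. It suffices to bring $A$ to height $z$, unintercepted, within horizontal distance $U_0+\varepsilon$ of $T$. In the evasion case, $A$ flies to a point with $f>r$ and $\gamma a+c<U_0+\varepsilon$.

In the crossing case, write $r_0$ for the true radius. It suffices to reach a state with

$$f(T_z)>r_0,\qquad \gamma y<U_0+\varepsilon,\tag{20}$$

since $A$ then flies straight to the current $T_z$.

In reaching (20), the ground and interception may be ignored. The real attacker follows the projection of the virtual one onto $\mathcal H$. This does not increase $y$, so it preserves (20). Moreover, (20) implies $|A-D|>r_0$. If the real attacker could be intercepted earlier, $D$ could copy its velocity from then on, and (20) would never be reached.

Rescale time so that all speeds are multiplied by $1+\vartheta$. From now on, $\gamma$ and $\nu$ denote the increased speeds of the team, and $r=r_0+2\vartheta$. The attacker has the speed $1+\vartheta$. Condition (20) with the new parameters implies the original one. For small $\vartheta$, the state is still in the crossing case, and $U<\min(U_0+\varepsilon/2,\bar\rho)$ by Lemma 5(i). Put

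$$\rho_0=\vartheta\,\frac{1-\gamma}{1+\nu}.$$

Let $y_0$ be the initial value of $y$, so that $y<1+y_0+3t$. Treat time as a state variable. By Lemma 7, the attacker may apply Lemma 6 to

$$\varphi=-\log U-\tfrac13\vartheta\sqrt g\,\log(1+y_0+3t)$$

on the set where $f(T_z)>r$, $0<U<\bar\rho$ and $y<1+y_0+3t$. Up to an arbitrarily small error, $U$ then decays at least like a negative power of $t$. Hence, within a time independent of a small $\varepsilon'>0$, one of two events occurs.

(a) *$r<f(T_z)<r+\varepsilon'$ and $U<U_0+\varepsilon/2$.* Now $n>0$, so $\Phi$ in (F2), with $f_0=r$, is strongly concave. Some horizontal ray from $T_z$ therefore leaves $K$ within the distance $\sqrt{\Phi(T_z)/n}=O(\sqrt{\varepsilon'})$. By (F1), $\gamma y\le U+O(\sqrt{\varepsilon'})$, and (20) holds for small $\varepsilon'$.

(b) *$f(T_z)>r$ and $U<\rho_0$.* We claim that Lemma 8 applies with the radius $r_1=r-\vartheta>r_0$, which yields (20).

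Suppose that some point dominates a triple $X_1$ of level $0$ for the radius $r_1$. By (5), $e_1\ge M(0)(f_1-r_1)$. If $f_1>r$, then $X_1$ is a curved triple for the radius $r$, of level at least $M(0)\vartheta\ge\rho_0$. This contradicts Lemma 3(i). If $f_1\le r$, slide the point, and then move it toward $T_z$ until $f=r$. Since $f$ changes at a rate of at most $1+\nu$, (F1) gives

$$U\ge M(0)(f_1-r_1)+\frac{1-\gamma}{1+\nu}(r-f_1)\ge\rho_0 ,$$

again a contradiction.

(ii) Run the same arguments in the planar state space with $z=0$. The team uses $U(\cdot,0)$ for a radius $r'<r$. Lemma 4 supplies its subgradient at every positive level, so no truncation is needed. For the attacker, Lemmas 3(iii) and 7 hold at every positive level. All aim points lie in $\mathcal S$, so all velocities can be taken horizontal. ∎

## IV. Game of Kind

### A. Barrier

Let $V$ denote $W$ in the surface game and $U(\cdot,0)$ in the planar game.

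**Corollary 1.** Let $R\ge0$, and in the surface game let $R<\bar\rho$. If $V<R$, then $A$ can come within $R$ of $T$ before interception. If $V>R$, the team can prevent this forever. For $R>0$, the remaining set $\{V=R\}$ has empty interior.

*Proof.* The first two claims follow from Theorem 1. The last follows from the nonzero subgradients in Lemmas 4 and 5. ∎

In the planar game, let $V^s$ be the *straight-line value*, obtained by deleting the curved triples from Definition 2. In the crossing case, it is the positive part of the maximum of $\gamma a-c$ on the interception curve $f=r$, as in [11, Thm. 2(ii)]. Clearly $V^s\le V$.

**Theorem 2 (Exactness of the straight-line barrier).** In the planar game, let $\nu\ge1$, $r>0$ and $R\ge0$. The sets $\{V>R\}$ and $\{V^s>R\}$ coincide if and only if

$$\nu\ge1+\gamma\qquad\text{or}\qquad(\nu-1)(1-\gamma+\nu)^2R\ \ge\ (1-\gamma)(1+\gamma-\nu)^2r .\tag{21}$$

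In particular, they never coincide for $\nu=1$.

*Proof.* Take $\mu_1$ from (14), with $\mu_1=\infty$ for $\nu=1$. We first show that (21) fails exactly when

$$R/r<\bar w\quad\text{and}\quad M(R/r)<\mu_1 .\tag{22}$$

This is clear for $\nu=1$. For $\nu>1$, the function $M$ increases from $g/(\nu\gamma)$ toward $\bar\rho/r>\mu_1$, and $M(0)<\mu_1$ if and only if $\nu<1+\gamma$. In that case, at $M=\mu_1$, the equation $B=Ms$ from Lemma 1 becomes

$$(1-\gamma+\nu)s^2-2s+(1+\gamma-\nu)=0 .$$

Its root below $1$ is $s=(1+\gamma-\nu)/(1-\gamma+\nu)$. So (22) reads $R/r<\mu_1s^2$, as claimed.

Suppose that (22) fails and $V>R$. A curved aim point would have $\mu=M(e/f)>M(R/r)\ge\mu_1$. This contradicts the triangle inequality in (14), which holds at every planar aim point. So $V=V^s$.

Suppose that (22) holds, and choose $\mu\in(M(R/r),\mu_1)$. Then $|1-\mu|\le\gamma+\nu\mu\le1+\mu$, so there are planar unit vectors with

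$$(\gamma+\nu\mu)\mathbf a=\mathbf c+\mu\mathbf b .$$

By Lemma 1(ii), there is a straight triple of level $R$ with $a>a^*$ and $\lambda(\mu)>0$. Place the players at $A=p-a\mathbf a$, $D=p-b\mathbf b$ and $T=p-c\mathbf c$. For $k=\mu u$ and $\ell=\lambda(\mu)$, the point $p$ maximizes $\Psi$ by (13). By (9), its triple minimizes $\Psi$ among the straight triples of level $R$.

A point with $f\le r$ and $e>R$ would have a larger $\Psi$ than the straight triple with the same $a$. So no such point exists. Since $e(T)>R$ by (F1), it follows that $f(T)>r$ and $V^s=R$.

Now move $p$ slightly along $\nabla_pf$. Then $de/df=\mu>M(R/r)$ at the start, so $(e,f)$ rises above the graph of $E_R$, while $a>a^*$ persists. This gives a curved triple of level above $R$, and $V>R$. ∎

*Remark 2.* Theorem 2 does not conflict with the Hamilton–Jacobi–Isaacs computations in [11], which are local. It shows that they do not suffice for global optimality. The distance at interception is at least the closest approach, so the improved guarantee of the team also holds for the payoff of [11].

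### B. Winning Regions

Let $\nu=1$, and put

$$\beta=\sqrt{1-\gamma^2},\qquad \kappa=\frac{1+\beta}{1-\beta},\qquad s_0=\kappa^{-1/2},\qquad Q(s)=\gamma-2s+\gamma s^2 .$$

Then $Q=\gamma(1-s/s_0)(1-s_0s)$, and the equation $B=Ms$ gives $M=g/Q$ for $0\le s<s_0$. By (6),

$$\frac{d\log f}{ds}=\frac{2s(\gamma-s)}{(1-s^2)\,Q(s)} .$$

Hence (5) has the closed-form solution

$$f=C_\rho\,\frac{(1-s_0s)^{\kappa/(\kappa-1)}}{\sqrt{1-s^2}\,(1-s/s_0)^{1/(\kappa-1)}},\qquad E_\rho=\frac{gs^2}{Q(s)}\,f .\tag{23}$$

The parameter starts at the value $s_\rho$ with $gs^2/Q=\rho/r$, and $C_\rho$ is fixed by $f=r$ there. Letting $s\to s_0$ shows that $E_\rho(f)\asymp f^\kappa$ as $f\to\infty$. Here $\asymp$ means that the ratio stays between positive constants.

**Theorem 3 (Bounded winning region).** Let $\nu=1$, $r>0$ and $R\ge0$. In either the surface game or the planar game, define

$$\mathcal L(d)=\sup\{|T-A|:\ |A-D|=d,\ V(\mathbf x)\le R\}.$$

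(i) $\mathcal L(d)<\infty$ for every $d>r$.

(ii) Let $s_R<s<s_0$, and take $f$ from (23) with $\rho=R$. Place $D$, $A$ and $T$ on a line in $\mathcal S$, in this order, with

$$|A-D|=d=f\sqrt{\frac{1-s^2}{1-\gamma s}},\qquad |T-A|=\frac{gs}{Q(s)}\,d .\tag{24}$$

Then the planar value is exactly $R$.

(iii) $\mathcal L(d)\asymp d^{\kappa}$ as $d\to\infty$, with constants depending on $\gamma$, $r$ and $R$.

*Proof.* (i) If $V\le R$, then $U(\mathbf x,z)\le R$ for some $z\in[0,R]$, and $|T-A|\le y+R$. In the evasion case, $\gamma y\le R$.

In the crossing case, put $e_0=E_R(d)+r$, and suppose that

$$\gamma y\ge e_0+2(e_0+d)/\beta .$$

By (F1), a ray from $T_z$ contains a point with $e=e_0$ and $c\ge(e_0+d)/\beta$. At this point, $f\le d$.

For $\nu=1$, Lemma 1(ii) shows that $a\ge a^*$ is equivalent to $gc^2\ge e(e+\gamma f)$, which holds here. If $f>r$, the triple is therefore curved, and its level exceeds $R$ because $e_0>E_R(f)$. If $f\le r$, a point of the ray no farther from $T_z$ has $f=r$ and $e\ge e_0>R$. Both cases contradict $U\le R$. Hence

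$$\mathcal L(d)\le R+\frac1\gamma\Bigl(e_0+\frac{2(e_0+d)}\beta\Bigr).\tag{25}$$

(ii) Take the curved triple of $\mathcal N_R$ with parameter $s$ and $a=a^*$, and let $k=Ms=gs/Q$. Then

$$b=\frac{f(\gamma-s)}Q,\qquad c=sb,\qquad 1+k=\frac{(\gamma-s)(1-\gamma s)}Q .$$

By Lemma 2(ii), this triple minimizes $\Psi=\eta-k\xi$ on $\mathcal N_R$. The minimum is

$$m=-cMf(1-s^2)=-k(1+k)d^2 .$$

At the state (24), $T-A=k(A-D)$. So $\Psi$ is constant in $p$, and evaluation at $p=A$ shows that it equals $m$.

Since $b-a=f\le d\le b$, some point of $\mathcal S$ has the distances $a$ and $b$ from $A$ and $D$. The identity $\Psi=m$ forces its distance from $T$ to be $c$. As $f(T)=d>r$, this proves $U\ge R$.

For the reverse inequality, let $\rho>R$ and consider the minimizer of $\Psi$ on $\mathcal N_\rho$.

- If it is straight, lowering its lead to $R$ at fixed $a$ strictly lowers $\Psi$. So its value exceeds $m$.
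- If it is curved, then $\ell=0$ gives $a=a^*$ and $Ms=k$. It is therefore our triple multiplied by some $t>0$. Since $E_\rho>E_R$, the same ratio $w$ is reached at a smaller $f$, so $t<1$. Its value is $t^2m>m$.

Thus no point has its triple in $\mathcal N_\rho$, and $U=R$.

(iii) The upper bound follows from (23) and (25). As $s\to s_0$ in (24), $d\asymp f$ takes all large values, and $|T-A|\asymp E_R(f)\asymp d^\kappa$. Since $W\le U(\cdot,0)=R$ at these states, the lower bound holds in both games. ∎

*Example 1.* Let $\nu=1$, $\gamma=0.8$ and $r=1$, so that $\beta=0.6$ and $\kappa=4$. In the plane, place $D$ at the distance $d=2$ directly behind $A$.

Every point with $e\ge0$ lies within the angle $\arcsin\gamma$ of the ray from $A$ through $T$. There,

$$f\ge(q-D)\cdot\mathbf a-a\ge\beta d=1.2>r .$$

So $V^s=0$: the straight-line construction predicts zero miss distance, however far away $T$ is.

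By (23) and (24), the true value is about $0.13$ for $|T-A|=10$, and about $4.0$ for $|T-A|=100$. At the second state, an attacker with the capture radius $R=3$ loses.

*Remark 3.* Theorem 3(i) removes the hypothesis of [11, Prop. 4] that $D$ is nearly above or below $A$. Boundedness comes from the non-zero interception radius and does not require a third dimension. For point interception, the planar barrier is a branch of a hyperbola, and the winning region of $A$ is unbounded [3].

## V. Conclusion

This article has determined the closest-approach value of the TAD game with a non-zero interception radius. The solution covers every state of the planar game with a defender at least as fast as the attacker, and every state of the surface game at equal speeds. In the plane, the straight-line barrier is exact precisely under condition (21). At equal speeds, the winning region of the attacker is always bounded, and its largest size grows like $d^\kappa$.

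For a surface target and a strictly faster defender, values at or above $\bar\rho$ have not been determined, because Lemma 2 does not apply at those levels. Slower defenders and teams with several defenders are also not covered.
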